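# A Short Proof of the Quadratic Bound for the MetaMax Multi-Start Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

The MetaMax strategy of György and Kocsis (2011) divides function evaluations among a growing number of instances of a local search algorithm. Its main guarantee is that it eventually performs as well as an instance converging to the global optimum, at the price of a quadratic increase in the number of evaluations. We give a short proof based on one induction: the best instance has made the most steps, and, up to an initial delay, at least as many steps as there are instances. The total cost is then at most the number of instances times the step count of the best one. This replaces the round-by-round accounting of the original proof and improves its leading constant from 2 to 1. We also settle which convergence rates may appear in the probabilistic form of the guarantee. It holds for a suitable high-probability rate of the local search, and for arbitrary rates after the confidence level is adjusted. An example shows that it fails for arbitrary rates without this adjustment.

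## 1. Introduction

A local search algorithm may converge to a poor local optimum, so it is usually run from many starting points. When evaluations of the target function are expensive, one has to decide which runs deserve further steps. The MetaMax strategy of György and Kocsis (2011) works in rounds. In each round it starts a new instance, advances the promising ones, and gives extra steps to an instance that has just become the best.

The main result about MetaMax consists of Theorems 15 and 16 of that paper. The first says that when a round ends with $t$ evaluations made in total, the best instance has received at least

$$m(t)=\frac{\sqrt{2t+7}-1}{2}$$

of them. The second concludes that, with probability at least $1-\delta$, the error is eventually at most $g_\delta(m(t))$, where $g_\delta$ is a high-probability convergence rate of an instance that converges to the optimum.

Our proof is easiest to describe for a positive target function. After $r$ rounds there are $r$ instances. If the best one has made $N$ steps, then $N\ge r$ and no instance has made more than $N$ steps. Hence

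$$t\le rN\le N^2,$$

and so $N\ge\sqrt t\ge m(t)$.

One point in the statement needs care. The function $g_\delta$ is introduced by an existence lemma, and many functions satisfy that lemma. We prove the theorem, under its original hypotheses, with one such function that does not depend on the parameters of MetaMax. We also prove a version for arbitrary rates with an adjusted confidence level. The stronger reading, in which *every* function satisfying the lemma can be used without adjustment, is false, and we give a counterexample.

Section 2 reviews earlier work, and Section 3 describes the model and the strategy. The step counts are analyzed in Section 4.1, the error bound is derived in Section 4.2, and the choice of the rate is discussed in Section 4.3. Section 5 concludes.

## 2. Related Work

MetaMax was developed by Kocsis and György (2009) and György and Kocsis (2011), with a selection rule modeled on the DIRECT algorithm of Jones, Perttunen, and Stuckman (1993). The only earlier proof of the quadratic bound known to us is the one in the 2011 paper. It bounds the number of instances selected in a round and the number of extra steps in a round, sums the resulting recurrence for the total cost, and substitutes upper and lower bounds on the step count of the best instance. The passage from step counts to errors is explained there in a short paragraph, without a separate proof.

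Several ideas below come from that paper. Its authors observe that the best instance is also the most used one, and that its step count lies between $r$ and $2r$. They use the first observation to bound the length of a round, whereas we apply it directly to the total cost. They also obtain convergence rates from Egoroff's theorem, and use the random starting points to show that the best instance is eventually optimal. We prove everything we need from these ideas.

Luby, Sinclair, and Zuckerman (1993) give a non-adaptive restart schedule with logarithmic overhead in expected running time. Adaptive allocation among converging runs is treated as a bandit problem by Jamieson and Talwalkar (2016) and by Li, Jamieson, DeSalvo, Rostamizadeh, and Talwalkar (2018). The analyses in the last two papers use an envelope that bounds the convergence of all runs at once. The difference between such an envelope and a rate that is valid for most runs is the subject of Section 4.3.

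## 3. Preliminaries

Let $f:[0,1]^d\to[0,\infty)$ be continuous, with maximum $f^*$. We assume $f^*>0$, since otherwise all errors are zero. The instances $A_1,A_2,\ldots$ of a possibly randomized local search algorithm $A$ have independent, identically distributed trajectories $X_{i,1},X_{i,2},\ldots$, where $X_{i,1}$ is uniform on $[0,1]^d$. We regard the trajectories as drawn in advance. A *step* of $A_i$ evaluates $f$ at the next point of its trajectory, and the *count* of $A_i$ is the number of steps it has made. Its *value* and *error* at count $n$ are

$$\hat f_{i,n}=\max_{k\le n}f(X_{i,k})\qquad\text{and}\qquad e_i(n)=f^*-\hat f_{i,n},$$

with $\hat f_{i,0}=0$.

The strategy is given in Figure 1. Ties left open by the other rules are resolved in favor of the smallest index, the default convention of György and Kocsis (2011).

> **Parameters:** positive, strictly decreasing functions $h_0,h_1,\ldots$ on the non-negative integers, each tending to $0$. The function $h_r$ may depend on the first $r$ rounds.
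>
> Set $I_0=1$. In round $r=1,2,\ldots$:
>
> **(a)** Add $A_r$, with count $0$ and value $0$.
>
> **(b)** Write $(n_i,v_i)$ for the current count and value of $A_i$. Select $A_i$ if, for some $c>0$,
> $$v_i+c\,h_{r-1}(n_i)>v_j+c\,h_{r-1}(n_j)$$
> for all $j\le r$ with $(n_j,v_j)\ne(n_i,v_i)$. Among selected instances with equal counts, keep only the one with the smallest index.
>
> **(c)** Advance each selected instance by one step.
>
> **(c′)** Choose the *leader* $A_{I_r}$ by largest value, then smallest count, then smallest index. If $I_r\ne I_{r-1}$, advance $A_{I_r}$ until its count exceeds that of $A_{I_{r-1}}$ by one.
>
> **(d)** Report the value $\hat f_r$ of the leader.

Figure 1: The MetaMax strategy.

Let $N_r$ be the count of the leader at the end of round $r$, and let $t_r$ be the sum of all counts at that time. Taking $c$ large in (b) shows that $A_r$ always makes its first step in round $r$. Therefore

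$$f^*-\hat f_r=e_{I_r}(N_r)\le\min_{j\le r}e_j(1).\tag{1}$$

We call $A_i$ *optimal* if the event $E_i=\{\lim_n e_i(n)=0\}$ occurs. Of Assumption 11 of György and Kocsis (2011), we need only the following consequence.

**Assumption 1** *There is a $\Delta\in(0,f^*]$ such that $A_i$ is optimal whenever $e_i(n)<\Delta$ for some $n$.*

Put $q=\mathbb P(e_1(1)<\Delta)$. Continuity of $f$ gives $q>0$, and the assumption gives $\mathbb P(E_1)\ge q$. For $0<\delta<1$, a *$\delta$-rate* is a non-increasing function $g:[1,\infty)\to[0,\infty)$ that tends to $0$ and satisfies

$$\mathbb P\big(e_1(n)\le g(n)\text{ for all }n\ge1\ \big|\ E_1\big)\ge1-\delta.\tag{2}$$

This is the property that Lemma 1 of the original paper provides for $g_\delta$ at the global maximum. Rates can be constructed by the following special case of Egoroff's theorem, whose two-line proof is in Appendix A.

**Lemma 2** *Let $f^*\ge Y_1\ge Y_2\ge\cdots$ be random variables tending to $0$ almost surely, and let $\eta>0$. There is a deterministic non-increasing function $G$ on $[1,\infty)$, tending to $0$, such that $\mathbb P(Y_n\le G(n)\text{ for all }n)\ge1-\eta$.*

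## 4. Analysis of the Strategy

Theorem 3 bounds the total cost in terms of the count of the leader, for arbitrary trajectories. Theorem 5 turns this into the error bound.

### 4.1 Number of Steps of the Best Instance

Let $A_{z+1}$ be the first instance whose starting point has a positive value. Thus $z$ is almost surely finite, and $z=0$ if $f$ is positive.

**Theorem 3** *At the end of every round $r>z$, no count exceeds $N_r$, and*

$$r-z\le N_r<2r,\qquad t_r\le rN_r\le N_r(N_r+z).\tag{3}$$

*In particular, $N_r\ge m(t_r)$ for all $r>2z$. If $z=0$, then $N_r\ge\sqrt{t_r}$ for all $r$.*

**Proof** We inspect each round between (c) and (c′). Let $a_r$ be the count of the previous leader $A_{I_{r-1}}$ at the inspection in round $r$. We claim that, at this moment and for every $r>z$,

$$a_r\ge r-z\quad\text{and no count exceeds }a_r.\tag{4}$$

In each of the first $z+1$ rounds, all values in (b) are $0$, so only the new instance is selected. The leader remains $A_1$ through round $z$. Hence all counts equal $1$ at the inspection in round $z+1$, and (4) holds there.

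Suppose (4) holds in round $r$. Before the next inspection, every instance other than $A_{I_r}$ makes at most one step. It therefore suffices to show that $A_{I_r}$ reaches count $a_r+1$ by then.

- If $I_r\ne I_{r-1}$, it reaches this count in (c′).
- If $I_r=I_{r-1}$, nothing moves in (c′). So $A_{I_r}$ enters round $r+1$ with count $a_r$ and a positive value, and still ranks first by value, count and index. It is then selected in (b), with $c$ sufficiently small, and advanced in (c).

This proves (4). Step (c′) moves only the leader and leaves it with count $N_r\in\{a_r,a_r+1\}$. Thus $N_r\ge r-z$, and each of the $r$ counts is at most $N_r$. Also $N_1=1$ and $N_{r+1}\le a_{r+1}+1\le N_r+2$, so $N_r<2r$. This gives (3).

Finally, if $r>2z$, then $z\le N_r-1$. Hence $t_r\le 2N_r^2-N_r\le 2N_r^2+2N_r-3$, which rearranges to $N_r\ge m(t_r)$. $\square$

**Remark 4** *Theorem 15 of György and Kocsis (2011) asserts $r\le N_r<2r$ and $N_r\ge m(t_r)$ for all $r$. For $z=0$ this is contained in Theorem 3. For $z=1$, the instance $A_2$ reaches count $2$ in round $2$ and, as the only instance with a positive value, is selected in round $3$. Then $a_3=3$, and the same induction gives $N_r\ge r$ and $t_r\le N_r^2$ throughout. For $z\ge2$ we have $N_2=1$, so some allowance for the initial delay is necessary.*

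### 4.2 Rate of Convergence

Let $J$ be the first index with $e_J(1)<\Delta$, and put $R=2J$. Then $\mathbb P(R>2k)=(1-q)^k$, so $R$ is almost surely finite. Let $w(n)$ be the essential supremum of $e_1(n)$ on $E_1$, that is, the worst-case error of an optimal instance after $n$ steps. Part (i) below is Theorem 16 of György and Kocsis (2011), with the choice of $g_\delta$ specified.

**Theorem 5** *Suppose Assumption 1 holds. In every round $r>R$, the leader is an optimal instance and has made $N_r\ge m(t_r)$ steps. Furthermore, let $0<\delta<1$.*

*(i) There is a $\delta$-rate $g_\delta$, independent of the functions $h_r$ and satisfying $g_\delta(n)\le w(n)$ for all $n$, such that with probability at least $1-\delta$,*

$$f^*-\hat f_r\le g_\delta(N_r)\le g_\delta\!\left(\frac{\sqrt{2t_r+7}-1}{2}\right)\qquad\text{for all }r>R.\tag{5}$$

*(ii) For each $\eta\in(0,1)$, let $\gamma_\eta$ be an arbitrary $\eta$-rate, and put $\delta_i=\delta/(i(i+1))$. With probability at least $1-\delta$, (5) holds with $\gamma_{\delta_{I_r}}$ in place of $g_\delta$.*

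**Proof** Let $r>R$. By (1), the leader has error less than $\Delta$, so it is optimal. Since $\Delta\le f^*$, we have $J>z$, and Theorem 3 gives $N_r\ge m(t_r)$. Rates are non-increasing, so only the first inequality in (5) remains to be proved.

(i) The variables

$$Y_n=\max\Big\{\mathbb I_{E_1}\,e_1(n),\ \min_{j\le\lceil n/2\rceil}e_j(1)\Big\}$$

decrease to $0$ almost surely, because every set $\{f>f^*-\varepsilon\}$ has positive volume. Take $G$ from Lemma 2 with $\eta=\delta q$. Then $G$ is a $\delta$-rate, as $\mathbb P(E_1)\ge q$. By (1) and $N_r<2r$, we have $f^*-\hat f_r\le Y_{N_r}$, so (5) holds for $G$ with probability at least $1-\delta$. Almost surely, every optimal instance satisfies $e_i(n)\le w(n)$ for all $n$. Both conclusions therefore also hold for $g_\delta(x)=\min\{G(x),w(\lceil x\rceil)\}$.

(ii) By (2), the probability that $A_i$ is optimal and $e_i(n)>\gamma_{\delta_i}(n)$ for some $n$ is at most $\delta_i$. Since $\sum_i\delta_i=\delta$, with probability at least $1-\delta$ this happens for no instance, and in particular for no leader. $\square$

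**Remark 6** *In two common situations, part (ii) gives the original bound for a prescribed rate, with no adjustment. The first is when one rate holds almost surely on $E_1$, so that $\gamma_\eta$ does not depend on $\eta$. The second is exponential convergence, with $\gamma_\eta(x)=C\eta^{-b}e^{-\alpha x}$ for constants $C,\alpha>0$ and $b\ge0$. In this case (ii) and $I_r\le r$ give*

$$f^*-\hat f_r\le (r(r+1))^b\,e^{-\alpha(N_r-m(t_r))}\,\gamma_\delta(m(t_r)).$$

*By (3), $m(t_r)\le(2^{-1/2}+o(1))N_r$ and $N_r\ge r-z$. The factor in front of $\gamma_\delta(m(t_r))$ therefore tends to $0$, and can be dropped after an almost surely finite number of rounds.*

### 4.3 Discussion on the Results

A $\delta$-rate describes an instance chosen in advance, while the leader is chosen by looking at the trajectories. The leader may therefore always be one of the exceptional instances that (2) allows. Part (ii) of Theorem 5 deals with this by a standard weighted union bound. Part (i) deals with it by choosing a rate that also covers the leaders, and this rate may be much slower than the best $\delta$-rate. The quantitative content of the theorem thus lies in its first assertion, in the bound $g_\delta\le w$, and in part (ii).

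The next result, proved in Appendix B, shows that some such precaution is unavoidable. It is not used in the proofs above.

**Proposition 7** *Let $\delta,\varepsilon\in(0,1)$. There are a positive continuous function $f$ on $[0,1]$, an algorithm $A$ all of whose instances are optimal, and a $\delta$-rate $g(x)=e^{L-x}$ with the following property. For every choice of the functions $h_r$, with probability at least $1-\varepsilon$,*

$$f^*-\hat f_r>g(m(t_r))\qquad\text{for all sufficiently large }r.$$

The function in the example has only two local maximum values, so Assumption 11 of György and Kocsis (2011) holds in full. Taking $\varepsilon<1-\delta$ shows that their Theorem 16 cannot be read as a statement about every $\delta$-rate.

## 5. Conclusions

The quadratic bound for MetaMax follows from one induction on the count of the leader, followed by a multiplication. The cost of individual rounds need not be estimated, and the only property of $h_r$ that is used is that it decreases. The argument gives $t_r\le N_r^2$ for positive target functions and $t_r\le(1+o(1))N_r^2$ in general. The error bound follows once the rate accounts for the adaptive choice of the leader. The proof does not explain the logarithmic overhead that György and Kocsis (2011) observed in their experiments.

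## Appendix A. Proof of Lemma 2

Choose integers $1=n_1<n_2<\cdots$ with $\mathbb P(Y_{n_k}>f^*/k)\le\eta2^{-k}$, and set $G=f^*/k$ on $[n_k,n_{k+1})$. The claim follows from the union bound and the monotonicity of $Y_n$. $\square$

## Appendix B. Proof of Proposition 7

Put $p=1-\delta$ and $f(x)=\max\{x,p\}$, so that $f^*=1$ and $z=0$. Call an instance with starting point $x$ *fast* if $x\le p$, and *slow* otherwise. A fast instance stays at $x$ for its first $L$ steps and is at $1$ from then on. A slow instance is at $1-(1-x)/n$ in step $n$. All instances are optimal. An instance is fast with probability $1-\delta$, so $g(x)=e^{L-x}$ is a $\delta$-rate.

Let $F_r$ be the number of fast instances among the first $r$, which does not depend on $L$. By the strong law of large numbers, there is a $k$ such that the event

$$B=\{F_k<k\ \text{ and }\ F_r\ge pr/2\text{ for all }r\ge k\}$$

has probability at least $1-\varepsilon$. Fix an integer $L>(4k+4)/p$.

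We show that on $B$ no fast instance ever makes step $L+1$. Suppose that this first happens in round $r+1$. All counts are below $2k$ after round $k$ by Theorem 3, so $r\ge k$. From round $k+1$ until that step, every fast instance that has made a step has value $p$, while some slow instance has a larger value. During this period, fast instances therefore move only in (c).

Since $p$ is the minimum of $f$, an instance with value $p$ can be selected only if its count is the smallest positive count. This has two consequences.

- In each of the rounds $k+1,\ldots,r$, at most one fast instance moves besides the new instance. So the fast instances make at most $t_k+2(r-k)\le 2k^2+2r\le(2k+2)r$ steps in the first $r$ rounds.
- A fast instance with count $L$ is selected in round $r+1$, so all $F_r$ earlier fast instances have count at least $L$. Together they have made at least $Lpr/2>(2k+2)r$ steps.

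These statements contradict each other. Hence, on $B$, the leader is slow in every round $r\ge k$.

Since $\sum_i\mathbb P(1-X_{i,1}<i^{-2})<\infty$, the Borel–Cantelli lemma gives, almost surely, a random $\kappa>0$ such that $1-X_{i,1}\ge\kappa i^{-2}$ for all $i$. On $B$, for $r\ge k$, it follows that

$$f^*-\hat f_r=\frac{1-X_{I_r,1}}{N_r}\ge\frac{\kappa}{2r^3}.$$

On the other hand, $t_r\ge r$ gives $g(m(t_r))\le e^{L+1/2-\sqrt{r/2}}$, which is smaller for all large $r$. $\square$
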